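# Limits of Learning Deterministic Communicating Automata under Existential Channel Bounds

Claude

*Autonomous unpublished manuscript*

**Index Terms**—Message sequence charts, communicating finite-state machines, automata learning, determinization, lower bounds.

**Abstract**—Bollig, Katoen, Kern and Leucker showed how to learn communicating finite-state machines (CFMs) from message sequence charts. They obtain deterministic machines under universal channel bounds, but possibly nondeterministic ones under existential bounds. We show that, with at least four processes and two message contents, this difference cannot be removed. It is $\Sigma^0_2$-complete whether an existentially 1-bounded CFM has a deterministic equivalent. Even when it has one, a learner with deterministic hypotheses may need more equivalence queries than the busy beaver function of the size of the underlying minimal DFA. If the hypotheses must also be existentially bounded, or merely of bounded tree-width, there is no learner at all. Moreover, existentially $B$-bounded weak CFMs are not learnable for any $B\ge1$, already with two processes. This answers a question of Bollig et al. in its version without deadlock-freedom.

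## I. Introduction

Scenario-based design derives a distributed system from examples of wanted and unwanted behaviour. Bollig et al. [7] treat this as a learning problem. Scenarios are message sequence charts (MSCs), designs are communicating finite-state machines (CFMs), and an extension of Angluin's algorithm [4] questions the user until the design is right. The process is *guided*: the user picks a class of machines, and every proposed design belongs to that class.

Two kinds of channel bounds are considered in [7]. A universal bound constrains every scheduling of a scenario. In this case the learner can deliver deterministic machines [7, Corollary 1]. An existential bound $B$ only has to be met by some scheduling, which admits, for example, a producer that runs ahead of its consumer. In this case the delivered machines may have to guess [7, Theorem 7].

Some existentially bounded systems are known to require guessing [11]. One may still hope to learn a deterministic design *whenever there is one*. For weak machines, which exchange no control information and can always be made deterministic, learnability under an existential bound is left open in [7, Section VIII].

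We prove that these improvements are impossible. The results hold for every $B\ge1$ and at least two message contents. Items (i)–(iii) assume at least four processes.

(i) It is $\Sigma^0_2$-complete whether an existentially $B$-bounded CFM has a deterministic equivalent.

(ii) Let $C$ be the size of the minimal DFA for the $B$-bounded executions of the target. The learner of [7] asks at most $C$ equivalence queries. For learners with deterministic hypotheses, no function of $C$ that is computable from the halting problem bounds this number, even on targets that have a deterministic design. The same holds for the size of the smallest such design.

(iii) No algorithm learns the deterministic existentially $B$-bounded CFMs while proposing only deterministic machines of bounded tree-width. This includes existentially bounded hypotheses with arbitrary, undeclared bounds.

(iv) With at least two processes, existentially $B$-bounded weak CFMs are not learnable in the sense of [7]. Deadlock-freedom is not required of this class.

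All four results come from one construction. Two senders each broadcast a word to two readers, and the specification requires the readers to interleave the words in the same way. A deterministic machine can enforce this only if each pair of words has boundedly many admissible interleavings. We arrange for this number to be bounded exactly when a given recursively enumerable set is finite.

*Organization of this paper.* Section II fixes the models. Section III studies the two readers, and Section IV gives the construction and its consequences for determinization. Section V proves the bounds on learning. Related work and an epilogue follow.

## II. MSCs and Communicating Automata

We use the models of [7]. Fix finite sets $\mathit{Proc}$ of processes and $\mathit{Msg}\supseteq\{0,1\}$ of message contents. The set $\mathit{Ch}$ contains one FIFO channel for each ordered pair of distinct processes. Processes not mentioned in a construction stay idle.

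### A. Message Sequence Charts

The action $!(p,q,m)$ sends $m$ from $p$ to $q$, and $?(q,p,m)$ receives it. An *MSC* consists of one finite sequence of actions per process, its *projection*. These sequences must have an interleaving that is a FIFO execution starting and ending with empty channels. Such an interleaving is a *linearization*. It is *$B$-bounded* if no channel ever holds more than $B$ messages.

A set $L$ of MSCs is *existentially $B$-bounded* if each member has a $B$-bounded linearization. We write $\mathit{Lin}_B(L)$ for the set of all $B$-bounded linearizations of members of $L$.

The *graph* of an MSC has the events as vertices. Its undirected edges join consecutive events of a process and the two ends of each message. A set of MSCs has *bounded tree-width* if its graphs do. We use the standard fact that a graph with a $g\times g$ grid minor, $g\ge2$, has tree-width at least $g$ [9].

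### B. Communicating Finite-State Machines

A *CFM* $\mathcal A$ has one finite automaton with final states per process, and a set of global initial states. A transition sends or receives a pair $(m,\lambda)$, where $m\in\mathit{Msg}$ and $\lambda$ is a *control message* from an unlimited supply. A run accepts if it ends with empty channels and all processes in final states. Erasing control messages from the accepting runs gives the set $\mathcal L(\mathcal A)$ of MSCs. The size $|\mathcal A|$ is the total number of local states. A CFM is existentially $B$-bounded, or has bounded tree-width, if its language has that property.

**Definition 1 (Deterministic and weak CFMs [7])** A CFM is *deterministic* if

- a local state and a send action determine at most one control message and successor state, and
- a local state, a receive action and a control message determine at most one successor state.

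It is *weak* if it has one global initial state and uses one control message. A set of MSCs is *determinizable* if it is the language of a deterministic CFM.

**Theorem 1 ([10]; see [7, Theorem 1b])** *Let $L$ be an existentially $B$-bounded set of MSCs. Then $L$ is the language of a CFM iff $\mathit{Lin}_B(L)$ is regular. Both directions are effective.*

For such $L$, let $C_B(L)$ be the number of states of the minimal DFA for $\mathit{Lin}_B(L)$.

**Lemma 1**

a) *Existentially $B$-bounded sets have bounded tree-width.*

b) *A weak CFM accepts an MSC iff each local automaton accepts its projection. It can effectively be made deterministic while staying weak.*

c) *Given a regular set of 1-bounded linearizations and any CFM $\mathcal H$, one can decide whether $\mathcal H$ accepts them all.*

*Proof:* a) Follow a $B$-bounded linearization. For each event form a bag containing that event, the latest earlier event of each process, and the sends pending just before it. This is a path decomposition with bags of size at most $1+|\mathit{Proc}|+B|\mathit{Ch}|$.

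b) With one control message and one initial state, local runs can be chosen independently. Apply the subset construction to each process.

c) The configurations of $\mathcal H$ with at most one message per channel form a finite automaton. The question is therefore an inclusion of regular languages. ∎

### C. Computability

Let $W_e$ be the $e$-th recursively enumerable (r.e.) set. The set $\mathrm{FIN}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, so it is undecidable even with an oracle for the halting problem [20]. A total function computable with that oracle is called *$\emptyset'$-computable*. Examples are all computable functions and the busy beaver function.

## III. Two Readers of Two Tapes

**Definition 2 (Schedules and twins)** Let $\Gamma$ be an alphabet and $\bar\Gamma$ a disjoint copy. A *schedule* is a word over $\Gamma\cup\bar\Gamma$. Its *first tape* is its subword of unbarred letters. Its *second tape* is its subword of barred letters, with the bars removed. Two distinct schedules are *twins* if they have the same first tape and the same second tape. A set is *twin-free* if it contains no twins.

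For words $u,v$ with $k=|u|\le|v|$, let
$$u\|v=u_1\bar v_1\cdots u_k\bar v_k\,\bar v_{k+1}\cdots\bar v_{|v|}.$$
This schedule reads both tapes in lockstep for as long as possible.

**Definition 3 (Charts of schedules)** Let $\sigma,\tau$ be schedules over $\{0,1\}$ with the same tapes. The MSC $M(\sigma,\tau)$ has senders $s_1,s_2$ and readers $r_1,r_2$.

- For each successive bit of tape $i$, process $s_i$ sends that bit to $r_1$ and then to $r_2$.
- Process $r_1$ receives its bits in the order $\sigma$. It then sends a *closing message* $0$ to $r_2$.
- Process $r_2$ receives its bits in the order $\tau$. It then receives the closing message.

For a set $Z$ of binary schedules, let $\mathit{Diag}(Z)=\{M(\sigma,\sigma)\mid\sigma\in Z\}$.

Each $M(\sigma,\tau)$ is an MSC, since $s_1,s_2,r_1,r_2$ can be run to completion in this order.

**Example 1** The schedules $\sigma=(0\bar0)^n$ and $\tau=0^n\bar0^n$ are twins for $n\ge2$. Both $M(\sigma,\sigma)$ and $M(\tau,\tau)$ have 1-bounded linearizations. In $M(\sigma,\tau)$, however, $r_1$ alternates between the senders, while $r_2$ takes nothing from $s_2$ until $s_1$ has finished. The required channel capacity grows with $n$. The senders behave identically in all three charts.

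**Lemma 2** *Let $Z$ be a regular set of binary schedules. Then $\mathit{Diag}(Z)$ is existentially 1-bounded, and a DFA for $\mathit{Lin}_B(\mathit{Diag}(Z))$ can be computed from $Z$ and $B\ge1$.*

*Proof:* For a 1-bounded linearization of $M(\sigma,\sigma)$, transmit the bits in the order $\sigma$ and receive every message at once.

For the DFA, consider any prefix of a $B$-bounded linearization of a chart $M(\sigma,\tau)$. The numbers of bits that $s_i$ has sent to the two readers differ by at most one. The numbers they have received from $s_i$ thus differ by at most $B+1$. So one reader is at most $2B+2$ letters further along its schedule than the other.

A finite automaton can store this overhang and thereby check $\sigma=\tau$. It also stores the channel contents, checks that each projection has the form required by Definition 3, and runs a DFA for $Z$ on $\sigma$. ∎

The next two lemmas relate twins to determinism.

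**Lemma 3** *If $Z$ is a union of $k$ regular twin-free sets of binary schedules, then $\mathit{Diag}(Z)$ is the language of a deterministic CFM with one initial state. For $k=1$, the CFM is also weak.*

*Proof:* By taking differences, we may assume that the sets $Z_1,\dots,Z_k$ are disjoint. Each sender broadcasts an arbitrary word, using control message $1$. Each reader runs DFAs for all $Z_j$ on the schedule it receives.

When its schedule lies in $Z_j$, reader $r_1$ may send the closing message with control message $j$ and stop in its only final state. Reader $r_2$ may receive that message, and stop in its only final state, when its own schedule lies in $Z_j$.

This CFM is deterministic. It accepts exactly the charts $M(\sigma,\tau)$ in which $\sigma$ and $\tau$ lie in a common $Z_j$. Since $Z_j$ is twin-free, this forces $\sigma=\tau$. ∎

**Lemma 4** *Let $\mathcal H$ be a deterministic CFM. Suppose that it accepts $M(\sigma_i,\sigma_i)$ for pairwise twins $\sigma_1,\dots,\sigma_k$, where $k>|\mathcal H|^5$. Then it accepts $M(\sigma_i,\sigma_j)$ for some $i<j$.*

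*Proof:* Fix an accepting run on each $M(\sigma_i,\sigma_i)$. Record five local states: the initial states of $s_1$, $s_2$ and $r_2$, the state of $r_1$ just before the closing message, and the last state of $r_2$. Two runs $i<j$ have the same record.

In these runs the senders start in the same states and perform the same send actions. By determinism, they attach the same control messages. The closing messages also carry the same control message, because they are sent from the same state. Thus every channel into $r_2$ transports the same sequence in both runs.

In run $i$, replace the transitions of $r_2$ by those from run $j$, and execute the processes in the order $s_1,s_2,r_1,r_2$. This is a run on $M(\sigma_i,\sigma_j)$ with the same first and last global states as run $i$. ∎

The literature also uses CFMs with a single initial state, or with global final states. Lemmas 3 and 4 hold under all these conventions.

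## IV. Determinizing Existentially Bounded CFMs

We now construct a regular set of schedules whose twins reflect $W_e$.

### A. Computations

Given $e$, take a deterministic Turing machine with one semi-infinite tape that enumerates $W_e$ without repetition. It keeps the list on its tape and enters a *signal* state whenever it has appended a new element. We assume that its first move is to the right.

The machine $T_e$ simulates this enumerator on a finite tape of $m\ge2$ blank cells, the last of which is marked. It gets stuck on an attempt to leave the tape. It accepts at a signal if it has visited the marked cell. Its start state is never re-entered.

Write a configuration as a word of length $m$, with the state attached to the scanned symbol. Let $\mathit{Init}$ and $\mathit{Acc}$ be the sets of initial and accepting configurations, and let $\vdash$ be the step relation. An *accepting computation of width $m$* is a sequence $d_0\vdash\dots\vdash d_t$ of configurations of length $m$ with $d_0\in\mathit{Init}$ and $d_t\in\mathit{Acc}$. We need four properties.

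- **(T1)** The relation $\vdash$ preserves length. The sets $\mathit{Init}$, $\mathit{Acc}$ and $\{d\|c\mid c\vdash d\}$ are regular, effectively in $e$.
- **(T2)** Let $\iota$ be the letter for the start state scanning a blank. It occurs in an initial configuration at the first position and nowhere else. It does not occur in $d$ if $c\vdash d$.
- **(T3)** An accepting computation of width $m$ contains at least $m$ configurations.
- **(T4)** The set of widths of accepting computations is empty if $W_e$ is empty, finite if $W_e$ is finite, and infinite otherwise.

Property (T3) holds because all $m$ cells must be visited. For (T4), observe that $m$ is such a width iff the enumerator has visited exactly $m$ cells at some signal. If $W_e$ is infinite, the growing list makes these numbers unbounded.

### B. The Schedules

Let $\Gamma$ be the alphabet of configurations together with a separator $\#$. Define $Y_e$ as the set of schedules
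$$(x\|x)\;\;d_0\#\;\;(d_1\#\|c_0\#)\cdots(d_t\#\|c_{t-1}\#)\;\;(z\|c_t\#y)\tag{1}$$
where $t\ge0$, $x,y,z\in\Gamma^*$, and
$$d_0\in\mathit{Init},\qquad c_i\vdash d_{i+1}\ \ (0\le i<t),\qquad c_t\in\mathit{Acc},\qquad |z|\le|c_t|.$$
The tapes of (1) are
$$x\,d_0\#\cdots d_t\#\,z\qquad\text{and}\qquad x\,c_0\#\cdots c_t\#\,y.$$

A reader following (1) first checks that the tapes agree. At a point of its choice, it lets the first tape advance by one configuration and starts checking steps of $T_e$. It never checks $c_i=d_i$. That check is supplied by a second reader who switches later. The condition $|z|\le|c_t|$ prevents repetitions of a single computation from producing arbitrarily many twins.

The set $Y_e$ is effectively regular by (T1). In particular, within the last factor, $|z|\le|c_t|$ just says that the first $\bar\#$ is not immediately preceded by an unbarred letter.

**Lemma 5** *Let $\sigma,\sigma'\in Y_e$ be twins, written in the form (1) with unprimed and primed data, where $|x|\le|x'|$. Then $T_e$ has an accepting computation of some width $m$ with $|z'|<|z|\le m$.*

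*Proof:* Since $|d_{i+1}|=|c_i|$, we have $\sigma=(x\|x)\,d_0\#\,(u\|v)$, where $xd_0\#u$ and $xv$ are the tapes. The factor $d_0\#$ ends at the first separator after $x$. So $\sigma$ is determined by its tapes and $|x|$. As $\sigma\ne\sigma'$, it follows that $|x|<|x'|$.

On the first tape, $x'$ is followed by $\iota$. By (T2), this letter occurs in $d_0\#\cdots d_t\#$ only at the first position. Hence $x\,d_0\#\cdots d_t\#$ is a prefix of $x'$.

The word $x'$ is also a prefix of the second tape. Comparing the fields between separators gives $c_i=d_i$ for all $i\le t$. Thus $d_0\vdash\dots\vdash d_t$ is an accepting computation of width $m=|c_t|\ge|z|$. Finally, $d'_0\#\cdots d'_{t'}\#z'$ is a suffix of $z$, so $|z'|<|z|$. ∎

To pass to two message contents, encode $\Gamma$ by distinct binary words of one fixed length, and encode barred letters by the barred codewords. This injective morphism preserves regularity. Two schedules are twins iff their encodings are. Let $Z_e$ be the encoding of $Y_e$, and put
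$$L_e=\mathit{Diag}(Z_e).$$
We use the same name for a schedule and its encoding.

**Lemma 6** *Let $W_e$ be infinite and $k,g\ge2$. There are pairwise twins $\sigma_1,\dots,\sigma_k\in Z_e$ such that, for all $i<j$, the graph of $M(\sigma_i,\sigma_j)$ has a $g\times g$ grid minor.*

*Proof:* Write accepting computations as words $d_0\#\cdots d_t\#$. By (T4), we can choose such words $u_k,u_{k-1},\dots,u_1$, in this order, with widths satisfying
$$m_i\ge g\qquad\text{and}\qquad m_i\ge|u_{i+1}\cdots u_k|.$$
Let $\sigma_i$ be the schedule (1) with $x=u_1\cdots u_{i-1}$, with $y=z=u_{i+1}\cdots u_k$, and with both the $c$'s and the $d$'s taken from $u_i$. Both tapes of $\sigma_i$ equal $u_1\cdots u_k$. For $i<j$, the schedule $\sigma_i$ has consecutive unbarred letters at a place where $\sigma_j$ still alternates. So the schedules are pairwise twins.

Fix $i<j$ and number the positions of the factor $u_i$ by $h=1,\dots,|u_i|$. Let $E_h$ be the set of events of $M(\sigma_i,\sigma_j)$ that send or receive a bit of the letter at position $h$ of either tape. These sets are disjoint. The events for one letter of one tape are connected, because the sends are consecutive and each receive is adjacent to its send.

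In $\sigma_j$, the factor $u_i$ lies within $x\|x$. The process following $\sigma_j$ therefore handles letter $h$ of the first tape, letter $h$ of the second tape, and letter $h+1$ of the first tape consecutively. Hence $E_h$ is connected and, for $h<|u_i|$, adjacent to $E_{h+1}$.

The process following $\sigma_i$ handles letter $h+m_i+1$ of the first tape immediately before letter $h$ of the second, whenever $h+m_i+1\le|u_i|$. Hence $E_h$ is adjacent to $E_{h+m_i+1}$.

Contract each $E_h$ and arrange the resulting vertices in rows of length $m_i+1$. By (T3), this gives a grid with at least $m_i$ rows. ∎

### C. Consequences for Determinization

**Theorem 2** *Let $|\mathit{Proc}|\ge4$ and $B\ge1$. The set $L_e$ is existentially 1-bounded. From $e$, one can compute a CFM for $L_e$ and the minimal DFA for $\mathit{Lin}_B(L_e)$. Moreover:*

a) *If $W_e$ is empty, then $L_e$ is the language of a deterministic weak CFM.*

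b) *If $W_e$ is finite, then $L_e$ is determinizable.*

c) *If $W_e$ is infinite, then every deterministic CFM $\mathcal H$ with $L_e\subseteq\mathcal L(\mathcal H)$ has unbounded tree-width. In particular, $L_e$ is not determinizable.*

*Proof:* The first assertions follow from Lemma 2 and Theorem 1.

a) There is no accepting computation. By Lemma 5, $Z_e$ is twin-free, and Lemma 3 applies with $k=1$.

b) Let $m$ bound the widths of all accepting computations. For $0\le j\le m$, let $Y^j$ consist of the schedules that have a presentation (1) with $|z|=j$. Let $Y^\infty$ consist of those that have one with $|z|>m$. These $m+2$ sets are regular and cover $Y_e$. By Lemma 5, any presentations of two twins have different values of $|z|$, both at most $m$. So each set is twin-free. Apply Lemma 3 to their encodings.

c) For any $g\ge2$, apply Lemma 6 with $k=|\mathcal H|^5+1$. By Lemma 4, $\mathcal H$ accepts some $M(\sigma_i,\sigma_j)$ with $i<j$, and this chart has tree-width at least $g$. The last claim follows from Lemma 1a). ∎

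**Theorem 3** *Let $|\mathit{Proc}|\ge4$ and $B\ge1$.*

a) *Determinizability of an existentially $B$-bounded language is $\Sigma^0_2$-complete, whether the language is given by a CFM or by a DFA for its $B$-bounded linearizations.*

b) *For every $\emptyset'$-computable function $f$, there is a determinizable, existentially 1-bounded language $L$ all of whose deterministic CFMs have size greater than $f(C_B(L))$.*

*Proof:* a) Determinizability says that some deterministic CFM agrees with the input on every MSC. Agreement on a single MSC is decidable, so this is a $\Sigma^0_2$ statement. Theorem 2 reduces FIN to it.

b) Suppose that $f$ is a counterexample. A deterministic CFM sends at most one control message per pair of state and action. After renaming control messages and deleting receives of control messages that are never sent, there are thus finitely many deterministic CFMs of each size, and they can be listed.

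Given $e$, use the halting oracle to compute $f(C_B(L_e))$, and list the deterministic CFMs up to that size. For each, ask the oracle whether the search for an MSC distinguishing it from $L_e$ terminates. By assumption and Theorem 2, one of them has language $L_e$ iff $W_e$ is finite. This decides FIN with the halting oracle, a contradiction. ∎

The hard instances are simple as specifications. A DFA for $Z_e$ can be read as a high-level MSC for $L_e$, built from four one-bit broadcasts and the closing message. Every broadcast involves both readers, so this high-level MSC is globally cooperative in the sense of [12].

## V. Learning Deterministic and Weak CFMs

Our bounds apply to arbitrary algorithms. We allow all three kinds of questions that the algorithm of [7] puts to its user.

**Definition 4 (Learner)** A *learner* is an algorithm that questions a teacher about a target language $L$.

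- A *membership query* asks whether a given MSC is in $L$.
- An *equivalence query* presents a CFM $\mathcal H$, the *hypothesis*. If $\mathcal L(\mathcal H)=L$, the dialogue ends. Otherwise, the teacher returns an MSC in the symmetric difference.
- A *completion query* presents a decision procedure for a set of MSCs. The teacher returns a member that lies in $L$, and does not answer if there is none.

The learner *learns* a class of CFMs if it eventually presents a correct hypothesis for every target language from the class and every truthful teacher.

Completion queries model the call *getMSCFromTeacher* in [7, Table III].

### A. Learning without Guidance

Deterministic CFMs can be learned by presenting all of them in turn, without regard to channel bounds. In terms of the underlying DFA, no learner with deterministic hypotheses has a $\emptyset'$-computable query bound.

**Theorem 4** *Let $|\mathit{Proc}|\ge4$, let $B\ge1$, and let $f$ be $\emptyset'$-computable. Suppose that a learner learns the deterministic existentially 1-bounded CFMs using deterministic hypotheses. Then it asks more than $f(C_B(L))$ equivalence queries on some target $L$ from this class.*

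*This holds even if the learner receives the minimal DFA for $\mathit{Lin}_B(L)$ as input, its other queries are unrestricted, and the teacher returns smallest counterexamples.*

*Proof:* Order the MSCs effectively by size. Let the teacher always return the first suitable MSC. Suppose that the learner respects the bound $f$ against this teacher. We decide FIN with the halting oracle.

Given $e$, compute the minimal DFA for $\mathit{Lin}_B(L_e)$ and the number $N=f(C_B(L_e))$. Simulate the learner on the target $L_e$. Membership queries are decided directly, and completion queries are answered by search. Between two equivalence queries, the simulation is therefore an ordinary computation. The oracle tells us whether it reaches another equivalence query with a deterministic hypothesis.

If it does not, answer "infinite". If it does, ask the oracle whether the hypothesis differs from $L_e$ on some MSC. If there is no difference, answer "finite". Otherwise, find the first counterexample and continue. Once $N$ hypotheses have been refuted, answer "infinite".

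This procedure terminates. If $W_e$ is finite, then $L_e$ is a legitimate target by Theorem 2b), so one of the first $N$ hypotheses is correct. If $W_e$ is infinite, no deterministic hypothesis is correct, by Theorem 2c). Thus the answer is always right, a contradiction. ∎

Taking $f=1$ shows that no algorithm turns the DFA into a deterministic CFM, even under the promise that one exists. It is therefore no remedy to learn the DFA first and rely on the user's assurance that the system can be implemented deterministically.

### B. Guided Learning

We now require the hypotheses to be bounded as well. Bounded tree-width is a generous form of this requirement, since it underlies many decidable classes of machines with queues [18]. We first show that no effective supply of such hypotheses suffices, even for over-approximating weak targets.

**Theorem 5** *Let $S$ be an r.e. set of CFMs, each of bounded tree-width. The bounds need not be uniform or computable. Suppose that*

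a) *$|\mathit{Proc}|\ge4$ and all members of $S$ are deterministic, or*

b) *$|\mathit{Proc}|\ge2$ and all members of $S$ are weak.*

*Then some deterministic, weak, existentially 1-bounded CFM $\mathcal A$ satisfies $\mathcal L(\mathcal A)\not\subseteq\mathcal L(\mathcal H)$ for all $\mathcal H\in S$.*

*Proof:* From a Turing machine $i$, compute an index $e(i)$ such that $W_{e(i)}=\mathbb N$ if $i$ halts and $W_{e(i)}=\emptyset$ otherwise.

a) Consider
$$J=\{i\mid L_{e(i)}\subseteq\mathcal L(\mathcal H)\text{ for some }\mathcal H\in S\}.$$
This set is r.e. by Lemmas 1c) and 2. By Theorem 2c), it contains no halting machine. The non-halting machines do not form an r.e. set, so one of them, say $i$, is missing from $J$. Take for $\mathcal A$ the CFM that Theorem 2a) provides for $L_{e(i)}$.

b) We replace $L_e$ by a language over two processes $p,q$. The first tape is sent from $p$ to $q$, and the second from $q$ to $p$. A binary schedule thus describes a sequence of actions of $p$, and also one of $q$. For schedules with the same tapes, let $N(\sigma,\tau)$ have projection $\sigma$ on $p$ and $\tau$ on $q$, provided that these form an MSC.

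Receiving every message at once gives a 1-bounded linearization of $N(\sigma,\sigma)$. For $\sigma\in Z_e$, these linearizations form a regular set. So $K_e=\{N(\sigma,\sigma)\mid\sigma\in Z_e\}$ is existentially 1-bounded, and Lemma 1c) decides whether $K_e\subseteq\mathcal L(\mathcal H)$.

If $W_e$ is empty, then $Z_e$ is twin-free. The deterministic weak CFM in which both processes run a DFA for $Z_e$ then has language $K_e$.

If $W_e$ is infinite, take $\sigma_1,\sigma_2$ from the proof of Lemma 6 with $k=2$. We check that $N(\sigma_1,\sigma_2)$ is an MSC. Before encoding, the number of barred letters preceding the $h$-th unbarred letter is

- $\max(0,\,h-m_1-2)$ in $\sigma_1$;
- $h-1$ in $\sigma_2$ if $h\le|u_1|$, and $\max(|u_1|,\,h-m_2-2)$ otherwise.

Since $m_1\ge m_2$, each unbarred letter occurs in $\sigma_1$ no later than in $\sigma_2$. Consequently, each barred letter occurs in $\sigma_2$ no later than in $\sigma_1$. Both statements survive the encoding. So the position of each send on its process is at most the position of the matching receive on the other process. Sorting the events by position, with sends first in case of a tie, gives a linearization.

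By Lemma 1b), every weak CFM that accepts all of $K_e$ accepts $N(\sigma_1,\sigma_2)$. In this chart, the sends of each letter are consecutive, one process follows $\sigma_1$, and the other follows $\sigma_2$. These are the only facts about the chart used in the grid argument of Lemma 6, so it has a $g\times g$ grid minor. As $g$ is arbitrary, the CFM has unbounded tree-width. The argument of a) now applies with $K_e$ in place of $L_e$. ∎

A learner need only behave well on legitimate targets, and these cannot be enumerated. The next proof overcomes this by passing to finite targets.

**Theorem 6** *No learner learns the weak existentially 1-bounded CFMs while presenting, on these targets,*

a) *only deterministic hypotheses of bounded tree-width, if $|\mathit{Proc}|\ge4$, or*

b) *only weak hypotheses of bounded tree-width, if $|\mathit{Proc}|\ge2$.*

*Proof:* Suppose that such a learner exists. Call a CFM *small* if it is weak and existentially 1-bounded and its local automata are acyclic. A CFM with acyclic local automata has a finite language that can be computed, so the small CFMs can be listed.

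Let $S$ contain every hypothesis that the learner presents after some finite sequence of answers that are truthful for some small CFM. Truthfulness of a membership answer, a counterexample or a completion is decidable. Hence $S$ is r.e. Small CFMs are legitimate targets, so $S$ satisfies the assumptions of Theorem 5. Let $\mathcal A$ be the CFM given by that theorem.

Run the learner on $\mathcal L(\mathcal A)$ until it presents a correct hypothesis $\mathcal H$. Let $P$ be the finite set of MSCs that the earlier answers have shown to be in $\mathcal L(\mathcal A)$. Let $\mathcal A_P$ be the weak CFM whose local automata are prefix trees accepting exactly the projections of the members of $P$. By Lemma 1b),
$$P\subseteq\mathcal L(\mathcal A_P)\subseteq\mathcal L(\mathcal A).$$
In particular, $\mathcal A_P$ is small. The first inclusion preserves all positive information given to the learner, and the second preserves all negative information. Every answer preceding $\mathcal H$ is therefore truthful for $\mathcal A_P$. Hence $\mathcal H\in S$, contradicting the choice of $\mathcal A$. ∎

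By Lemma 1b), a learner for deterministic existentially $B$-bounded CFMs would also learn these weak targets. Part a) thus proves item (iii) of the introduction.

In [7, Definitions 8 and 9], a class is *learnable* if it has a *learning setup*. Such a setup provides a set of DFAs, decidable by requirements (D1)–(D3) of that paper, and a computable synthesis function. This function maps the DFAs into the class and reaches every language of the class.

**Corollary 1** *For every $B\ge1$, the following classes are not learnable in this sense:*

a) *deterministic existentially $B$-bounded CFMs, if $|\mathit{Proc}|\ge4$;*

b) *weak existentially $B$-bounded CFMs, if $|\mathit{Proc}|\ge2$.*

*Proof:* The range of the synthesis function would be an r.e. subset of the class containing a machine for each of its languages. By Lemma 1a), this contradicts Theorem 5. ∎

## VI. Related Work

*Determinism and channel bounds.* Universally bounded CFMs can always be determinized [15]. The closest result to ours is due to Genest, Kuske and Muscholl [11], who show that this fails under existential bounds. Lemma 4 is a counting and splicing argument of the kind used for such separations. We are not aware of earlier results on deciding determinizability in this class, or on its cost when it is possible.

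Determinizability is also undecidable for timed automata [21] and one-counter nets [2]. Equivalence is undecidable for those models, whereas it is decidable for existentially $B$-bounded CFMs by Theorem 1. Here, the difficulty lies in checking that a candidate deterministic machine is bounded at all.

*Realizability.* Alur, Etessami and Yannakakis [3] prove that realizability of bounded MSC graphs by weak CFMs is undecidable. Bollig et al. note that this defeats their proposed setup for universally bounded weak CFMs. Our statements about weak hypotheses extend that obstacle to all learners and to undeclared bounds. The reduction in [3], like Lohrey's for deadlock-free realizability [17], combines two checks that different processes perform on common data, and we borrow this idea. It does not by itself give the results on determinism: the instances of [3] are regular MSC languages, hence determinizable with control messages. For regular MSC languages, causal closure is decidable as well [1].

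*Descriptional complexity.* Describing valid computations by two superimposed comparisons goes back to Hartmanis [13]. Deriving size gaps beyond the halting problem from hardness at the second level of the arithmetical hierarchy follows Hay [14] and Beigel and Gasarch [6]. Our addition is the free switching point in (1), together with the length condition that distinguishes finitely many computations from infinitely many.

*Learning.* The known query lower bounds for finite automata are polynomial [16], while hardness results for more succinct automata, such as [5], rest on cryptographic assumptions. Muscholl and Walukiewicz [19] learn sound deterministic negotiations with polynomially many queries. Their method relies on effective minimization through a canonical finite automaton. For deterministic existentially bounded CFMs on four processes, Theorem 4 shows that the canonical DFA used in [7], [8] does not effectively yield a deterministic machine.

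## VII. Epilogue

With four or more processes, the nondeterminism in Theorem 7 of [7] cannot be avoided, even on targets that have a deterministic implementation. A learner with nondeterministic hypotheses needs at most one equivalence query per state of the minimal DFA. A learner with deterministic hypotheses has no $\emptyset'$-computable bound in that parameter. If its hypotheses must also be bounded, it does not exist.

Two cases are not covered. Our results on deterministic hypotheses use four processes and say nothing about two or three. Also, the machines of Lemma 3 can deadlock, so we do not address the deadlock-free version of the question in [7].
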